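\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,parskip}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Solve}{\textsc{Solve}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Convex Optimization When Almost Half of the Gradients Are Lies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
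How many gradient queries does it take to minimize a smooth convex function on $\R^d$ to accuracy $\eps$, if an adversary replaces $C$ of the answers by arbitrary vectors? For every $\eta>0$ we give a deterministic algorithm that does not know $C$ and needs only
\[
(2+\eta)\,C+\big(d\log(1/\eps)\big)^{O_\eta(\log d)}
\]
queries. It therefore tolerates any fraction of lies below one half, which is the largest possible. Known regret bounds for this problem cost order $1/\eps$ queries per lie.

We also prove that the quasi-polynomial term is necessary, even for randomized algorithms that see function values. When a constant fraction of the answers are lies, the optimal exponent of $\log(1/\eps)$ is $\Theta(\log d)$. When the fraction is $d^{-a}$, where $0<a<1$ and $1/a$ is not an integer, the exponent is exactly $\lceil 1/a\rceil$ for all large $d$. The algorithm rests on a geometric theorem that proves the centerflat conjecture of Bukh, Matou\v{s}ek and Nivasch up to a logarithmic factor.
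\end{abstract}

\section{Introduction}

Binary search survives lies at almost no cost. If $C$ of the answers are false, then $O(C+\log(1/\eps))$ comparisons still locate a point of $[0,1]$ to within $\eps$ \citep{rivest80}. \citet{pps22} found a $d$-dimensional version of this fact: in contextual search with $C$ corrupted rounds, all but $O(C+d\log(1/\eps))$ guesses can be made $\eps$-accurate.

The same paper introduced corruption-robust convex optimization, and pointed out that the methods available for it fall into two groups. Cutting-plane methods converge exponentially fast, but one false gradient can make them discard the minimizer. Gradient descent and density updates are robust, but converge at a polynomial rate. The robust methods have since been improved to regret $O(C+\sqrt d)$ \citep{sakaue26}. However, such a bound charges a constant for every lie. It gives accuracy $\eps$ only after order $C/\eps$ rounds, and if one percent of the gradients are false it does not give convergence at all.

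This paper asks whether convex optimization has a guarantee like the one for binary search: a constant number of queries per lie, plus a term that is polylogarithmic in $1/\eps$. For nonsmooth functions a simple example shows that every lie costs $\Omega(d)$ queries (Proposition~\ref{prop:nonsmooth}). For smooth functions we prove the following; see also Table~\ref{table:results}.

\begin{enumerate}
\item \emph{A lie costs only $2+\eta$ queries.} All queries of our algorithm after round $(2+\eta)C+(d\log(1/\eps))^{O_\eta(\log d)}$ are $\eps$-optimal (Theorem~\ref{thm:upper}).
\item \emph{The exponent $\log d$ is necessary.} No algorithm achieves $O(C)+\poly(d,\log(1/\eps))$, or even $d^{o(1)}C+\poly(d,\log(1/\eps))$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exponent}).
\item \emph{The bounds match along the trade-off.} With $d^a$ queries per lie, where $1/a>1$ is not an integer and $d$ is large, the optimal exponent of $\log(1/\eps)$ is exactly $\lceil1/a\rceil$.
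\end{enumerate}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Result} & \textbf{Queries per lie} & \textbf{Additive term}\\
\hline\hline
Cutting planes \citep{ny83} & not robust & $O(d\log(1/\eps))$\\
\citet{pps22} & $O(1/\eps)$ & $\tilde O(d/\eps)$\\
\citet{sakaue26} & $O(1/\eps)$ & $O(\sqrt d/\eps)$\\
\hline
Upper bound \textbf{[this paper]} & $2+\eta$ & $(d\log(1/\eps))^{O_\eta(\log d)}$\\
Lower bound \textbf{[this paper]} & any constant & $\log(1/\eps)^{\Omega(\log d)}$\\
\hline
Upper bound \textbf{[this paper]} & $d^a$ & $d^{O(1/a)}\log(1/\eps)^{\lceil1/a\rceil}$\\
Lower bound \textbf{[this paper]} & $d^a$ & $\log(1/\eps)^{\lceil1/a\rceil-o(1)}$\\
\hline
\end{tabular}
\caption{Queries needed to find an $\eps$-optimal point. Rows two and three follow from regret bounds by averaging the iterates, and the first three rows do not need smoothness. The lower bounds are for large fixed $d$ as $\eps\to0$.}
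\label{table:results}
\end{table}

All our bounds count queries. The algorithm keeps exponentially many weights, and we make no claim about computational efficiency.

\subsection{Deep Flats}

The algorithm needs a fact from discrete geometry that may be useful elsewhere. The \emph{depth} of an affine subspace, or \emph{flat}, with respect to a probability measure is the least mass of a closed halfspace that contains it. Every measure on $\R^d$ has a point of depth $1/(d+1)$ \citep{rado46}. By projection, it has an $s$-dimensional flat of depth $1/(d-s+1)$. \citet{bmn10} conjectured the much larger value $(s+1)/(d+s+1)$. We prove that depth
\[
\Omega\left(\frac{s}{d\log(2d/s)}\right)
\]
is always attainable (Theorem~\ref{thm:flat}). For $s=d/2$ this is a constant, whereas projection gives about $2/d$.

\subsection{Overview of Results and Techniques}

Like \citet{pps22}, we keep weights on the candidate minimizers and lower the weight of those that a gradient rules out. If every gradient rules out a fraction $p$ of the weight, a lie costs about $1/p$ queries. Querying a deep point guarantees only $p=1/(d+1)$.

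We query instead \emph{the minimizer of the function on a deep flat}. The gradient there is orthogonal to the flat, so it rules out a halfspace that contains the whole flat. Section~\ref{sec:flats} supplies flats of constant depth whose dimension is smaller by a constant factor, so the minimizer can be found by a recursion with $O(\log d)$ levels. Section~\ref{sec:upper} shows that the cost of a lie does not grow with the number of levels. The reason is smoothness: a single gradient certifies the solution of a subproblem, and repeating that one query makes the solution expensive to fake.

Section~\ref{sec:lower} shows that this recursion cannot be avoided. The hard functions are smoothed perturbations of $\max_i x_i$, and minimizing them requires a point where all coordinates are tied. If the learner's queries tie only a few coordinates, the adversary can lower a random coordinate after the fact, and only a small fraction of its past answers become false. This forces the learner to start again at a slightly finer scale. Nesting the strategy multiplies the number of queries by about $\log(1/\eps)$ each time the size of the tie grows by a factor of order $1/\rho$, where $\rho$ is the fraction of lies.

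\subsection{Related Work}

\paragraph{Optimization and Search with Corruptions.}
Corrupted contextual search was introduced by \citet{klps23}. \citet{pps22} proved the bound $O(C+d\log(1/\eps))$ for it, and regret $O(C+d\log T)$ for convex optimization. \citet{sakaue26}, extending \citet{gupta26}, removed the dependence on $T$ and found the optimal dependence on $d$. These convex optimization results measure cumulative suboptimality. We count the lies, whatever their size, and ask for high accuracy. This also differs from inexact oracles \citep{dgn14}, whose every answer is slightly wrong.

\paragraph{Searching with Lies.}
\citet{pelc02} surveys the R\'enyi--Ulam game. Our weight update is the standard one of that literature and of weighted majority \citep{lw94}. The counter that confirms an answer is that of \citet{bm91}. Nested minimization over subspaces is an old idea, used for instance by \citet{bzj23} to save memory. Our lower bound builds on resisting oracles \citep{ny83} and on local smoothing \citep{gn15}. To our knowledge, the use of deep flats and the nested retraction of answers are new.

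\paragraph{Depth of Flats.}
\citet{bmn10} proved their conjecture for $s=d-2$. \citet{mp18} improved the projection bound by a lower-order term. The results of \citet{klartag10} give depth close to $1/2$ when the codimension is fixed and $d$ is very large. His proof also normalizes the measure by a linear map and then projects at random. Our estimates for random subspaces follow \citet{gordon88} and Milman's proof of Dvoretzky's theorem \citep{ms86}.

\section{Model \& Preliminaries}

Logarithms are natural unless a base is shown. We write $\norm{\cdot}$ for the Euclidean norm, $\B(x,r)$ for the closed Euclidean ball, and $\one$ for the all-ones vector. Throughout, $d\ge2$ and $0<\eps\le1/4$.

\subsection{Flats and Random Subspaces}

For a flat $F$, let $P_F$ be the orthogonal projection onto the linear subspace parallel to $F$. The whole space has depth $1$ by convention. Enlarging a flat cannot decrease its depth. For a finitely supported measure, a flat of positive depth meets the convex hull of the support, since otherwise a hyperplane would strictly separate them.

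Besides Rado's theorem, we use three known results.

\begin{itemize}
\item \textbf{Radial isotropic position} \citep{forster02}. Let $v_1,\dots,v_N\in\R^n$ with $N\ge n$, and suppose that any $n$ of them are linearly independent. Then there is an invertible matrix $A$ such that the vectors $u_i=Av_i/\norm{Av_i}$ satisfy $\frac1N\sum_iu_iu_i^\top=\frac1nI$.
\item \textbf{Gordon's inequality} \citep{gordon88}. Let $\mathcal K$ be a nonempty closed subset of the unit sphere of $\R^n$. If $\Gamma\in\R^{s\times n}$ and $g\in\R^n$ have independent standard Gaussian entries, then
\[
\E\min_{v\in\mathcal K}\norm{\Gamma v}\ \ge\ \frac{s}{\sqrt{s+1}}-\E\max_{v\in\mathcal K}\ip gv .
\]
\item \textbf{Concentration on the sphere} \citep{ms86}. At a uniformly random unit vector of $\R^n$, an $L$-Lipschitz function differs from its mean by more than $r$ with probability at most $2e^{-cnr^2/L^2}$, where $c>0$ is an absolute constant.
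\end{itemize}

\subsection{Setting: Convex Optimization with Lies}

\paragraph{Protocol.}
The adversary fixes a convex function $f:\R^d\to\R$ that has a $1$-Lipschitz gradient and a minimizer $x^\star\in\B(0,1)$. In round $t=1,2,\dots$:
\begin{enumerate}
\item The learner queries a point $x_t\in\R^d$.
\item The adversary sees $x_t$ and answers with a vector $g_t\in\R^d$ of its choice.
\end{enumerate}
The answer is a \emph{lie} if $g_t\ne\nabla f(x_t)$. Let $C_t$ be the number of lies in the first $t$ rounds. A point $x$ is \emph{$\eps$-optimal} if $f(x)\le f(x^\star)+\eps$.

Let $N(d,\eps,\rho)$ be the least $T$ for which some randomized algorithm makes $T$ queries and then outputs an $\eps$-optimal point with probability at least $2/3$, against every adversary with $C_T\le\rho T$.

No algorithm can pay fewer than two queries per lie. Indeed, the adversary can answer $C$ queries according to $\frac12\norm{x-e_1}^2$ and $C$ more according to $\frac12\norm{x+e_1}^2$, and either function may then be the true one. Smoothness cannot be dropped either, as the next statement shows. Its proof is in the Appendix.

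\begin{proposition}\label{prop:nonsmooth}
Suppose that $f$ may be nonsmooth (and $2$-Lipschitz on $\B(0,1)$), and that any subgradient counts as a true answer. If $3/d\le\rho<1/2$ and $\eps\le1/(4d^2)$, then no number of queries suffices.
\end{proposition}

\section{Every Measure Has a Deep Flat}\label{sec:flats}

\begin{theorem}[Deep Flats]\label{thm:flat}
There is an absolute constant $c_0>0$ such that every finitely supported probability measure on $\R^D$, $D\ge1$, has:
\begin{enumerate}
\item[(a)] for each $p\in(0,1/2)$, a flat of depth at least $p$ and dimension at most $60\,p\log(1/p)\,D$;
\item[(b)] for each $\eta\in(0,1/2)$, a flat of depth at least $1/2-\eta$ and dimension at most $(1-c_0\eta^5)D$.
\end{enumerate}
\end{theorem}

\begin{proof}
By a limiting argument, given in the Appendix, we may assume that the measure is uniform on at least $n=D+1$ points in general position. Let $x$ be a random one of them. Put the vectors $(x,1)\in\R^n$ in radial isotropic position by a matrix $A$, and let $u=A(x,1)/\norm{A(x,1)}$. For $v\in\R^n$ define $X_v=\sqrt n\,\ip vu$. Then $\E X_vX_w=\ip vw$. Moreover, $X_v$ has the same sign as the affine function $a_v(x)=\ip v{A(x,1)}$.

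It is enough to find a large subspace $V\subseteq\R^n$ such that
\begin{equation}\label{eq:subspace}
\P[X_v>0]\ge p\qquad\text{for all }v\in V\setminus\{0\},
\end{equation}
where $p=1/2-\eta$ in part (b). To see why, apply \eqref{eq:subspace} to $v$ and $-v$: no $a_v$ with $v\in V\setminus\{0\}$ is constant. Hence the common zero set $F$ of these functions is a flat of dimension $D-\dim V$, and they are all the nonzero affine functions that vanish on $F$. Every closed halfspace containing $F$ thus contains some $\{a_v\ge0\}$ with $v\in V\setminus\{0\}$, and has mass at least $p$.

\emph{Part (a).} If $n\le1/p$, Rado's theorem gives a point of depth $p$. So assume $n>1/p$. Let $\mathcal K$ be the set of unit vectors with $\E|X_v|\le2\sqrt p$. We look for a subspace that misses $\mathcal K$, and may suppose that $\mathcal K$ is nonempty.

Let $g$ be a standard Gaussian vector, $Z=\ip gu$ and $b=\sqrt{2\log(1/p)}\ge1$. For $v\in\mathcal K$, the bound $|Z|\le b+(|Z|-b)_+$ and Cauchy--Schwarz give
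\[
\ip gv=\sqrt n\,\E_u[ZX_v]\le\sqrt n\left(2b\sqrt p+\sqrt{\E_u(|Z|-b)_+^2}\right).
\]
For each fixed $u$ the variable $Z$ is standard normal, so $\E_g(|Z|-b)_+^2\le e^{-b^2/2}=p$. By Jensen's inequality,
\[
\E_g\max_{v\in\mathcal K}\ip gv\le(2b+1)\sqrt{np}\le\sqrt{18\,np\log(1/p)} .
\]
Take $s=\lfloor36\,np\log(1/p)\rfloor+1$. Since $s/\sqrt{s+1}\ge\sqrt{s/2}$, Gordon's inequality yields a matrix $\Gamma\in\R^{s\times n}$ whose kernel misses $\mathcal K$. Let $V=\{v\in\ker\Gamma:\E X_v=0\}$, so that $\dim V\ge D-s$. For a unit vector $v\in V$, Cauchy--Schwarz gives
\[
\sqrt p\le\tfrac12\E|X_v|=\E(X_v)_+\le\sqrt{\P[X_v>0]},
\]
which is \eqref{eq:subspace}. Finally, $np\log(1/p)>\log2$ and $n\le3D/2$, so $s\le60\,p\log(1/p)D$.

\emph{Part (b).} Let $\phi(v)=\E\min\{1,(X_v)_+/\eta\}$. Then $\phi(v)\le\P[X_v>0]$, and $\phi$ is $(1/\eta)$-Lipschitz because $\E|X_w|\le\norm w$. If $n\ge3$ and $v$ is a uniformly random unit vector, then for each $u$ the variable $\sqrt n\ip vu$ is symmetric and has density at most $1/\sqrt{2\pi}$. So the mean of $\phi$ over the sphere is at least $1/2-\eta/2$.

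Let $V$ be a uniformly random subspace of dimension $r=\lfloor c_1\eta^5n\rfloor$, where $c_1$ is a small absolute constant, and suppose that $r\ge1$. The unit sphere of $V$ has an $(\eta^2/4)$-net of size at most $(12/\eta^2)^r$, which we take to be a random rotation of a fixed net. The probability that $\phi<1/2-3\eta/4$ somewhere on the net is at most $2(12/\eta^2)^re^{-cn\eta^4/16}$, which is less than $1$ when $c_1$ is small. Otherwise $\phi\ge1/2-\eta$ on the whole unit sphere of $V$, and \eqref{eq:subspace} holds. If $r=0$, we use a median hyperplane. In both cases the codimension is $\max\{1,r\}\ge c_1\eta^5n/2$.
\end{proof}

\section{An Algorithm That Pays \texorpdfstring{$2+\eta$}{2+eta} Queries per Lie}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
There are deterministic algorithms, which know neither the horizon nor the number of lies, with the following guarantees.
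\begin{enumerate}
\item[(a)] For $\eta\in(0,1)$, the query $x_t$ is $\eps$-optimal whenever
\[
t>(2+\eta)\,C_t+\big(d\log(1/\eps)\big)^{O_\eta(\log d)}.
\]
\item[(b)] For $0<\rho\le10^{-4}$, the query $x_t$ is $\eps$-optimal whenever
\[
t>\frac{C_t}{2\rho}+O\!\left(\frac{k^2d\log(1/\eps)}{\rho}\right)^{k},
\quad\text{where}\quad
k=\left\lfloor\frac{\log d}{\log\frac{1}{240\rho\log(1/\rho)}}\right\rfloor+1 .
\]
\end{enumerate}
\end{theorem}

We solve a more general problem, which also covers strongly convex-concave saddle points. Let $G:\R^d\to\R^d$ be $\kappa$-Lipschitz and strongly monotone:
\[
\ip{G(x)-G(y)}{x-y}\ge\norm{x-y}^2\qquad\text{for all }x,y .
\]
Assume that the zero of $G$ lies in $\B(0,1)$. The true answer to a query $x$ is now $G(x)$, and the goal is $\norm{G(x)}\le\delta$ for a given $\delta\in(0,1]$. By strong monotonicity, each flat $F$ contains a unique point $x_F$ with $P_FG(x_F)=0$. When $G$ is a gradient, $x_F$ is the minimizer on $F$.

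\subsection{First Attempt: Points and Hyperplanes}

Suppose that we hold weights on the candidate solutions. One option is to query a centerpoint of the weights. Each answer then rules out a $1/(d+1)$ fraction of the weight, and a lie costs order $d$ queries. Another option is to choose a median hyperplane $F$ and find $x_F$ recursively. The answer at $x_F$ rules out half of the weight, but the recursion has $d$ levels and uses about $\log(1/\eps)^d$ queries. Deep flats give nearly the depth of a hyperplane with only $O(\log d)$ levels.

\subsection{The Deep Flat Algorithm}

Fix $p\in(0,1/2]$ and dimensions $0=d_0<d_1<\dots<d_k=d$ such that every finitely supported probability measure on $\R^{d_j}$ has a $d_{j-1}$-dimensional flat of depth at least $p$. For $\zeta\in(0,1/3]$, set
\[
R_j=(4\kappa)^{k-j},\qquad
\delta_j=\frac{\delta}{(4\kappa)^{k-j}},\qquad
H=\frac{2kd\log(4\kappa/\delta)}{\zeta p},\qquad
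\Lambda=\left\lceil\frac{kH}{\zeta}\right\rceil .
\]

A \emph{claim} $(x,g)$ is opened by querying $x$ and receiving $g$. It is \emph{true} if $g=G(x)$. The algorithm may then repeat the query. The \emph{lead} of the claim is the number of answers equal to $g$ minus the number of other answers, counted from its opening. The algorithm runs $\Solve_k(\R^d)$, which never returns.

\begin{algorithm}[htbp]
\caption{Deep Flat Algorithm: $\Solve_j(F)$, for a flat $F$ of dimension $d_j$}
\label{alg:flat}
\DontPrintSemicolon
\If{$j=0$}{Query the point $x$ of $F$ and return the new claim $(x,g)$, which has lead $1$.\;}
Let $Y$ be a smallest $\delta_j/(4\kappa^2)$-net of $F\cap\B(0,R_j)$. Give each $y\in Y$ weight $1$.\;
\While{\textnormal{true}}{
  Choose a $d_{j-1}$-dimensional flat $F'\subset F$ of depth at least $p$ in $F$ for the normalized weights.\;
  $(x,g)\leftarrow\Solve_{j-1}(F')$. This claim has lead $\Lambda^{j-1}$.\;
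  \eIf{$\norm{P_Fg}>\delta_j$}{
    Multiply by $1-\zeta$ the weight of each $y$ with $\ip g{y-x}\ge-\delta_{j-1}\norm{y-x}$.\;
    Close the claim and call it a \emph{cut}.\;
  }{
    Repeat the query $x$ until the lead is $0$, or until $j<k$ and the lead is $\Lambda^j$.\;
    In the first case, close the claim. In the second case, return it.\;
  }
}
\end{algorithm}

\begin{lemma}\label{lem:cuts}
Suppose that a call at level $j\ge1$ has made $a$ cuts so far, of which $b$ are false. Then $a\le H+(1+\zeta)b/p$.
\end{lemma}

\begin{proof}
We first check that $\norm{x_F}\le R_j$ in every call at level $j$, whatever the lies. This holds for $j=k$. A flat $F'$ chosen at level $j$ has positive depth, so it contains a point $c\in\B(0,R_j)$. Strong monotonicity gives $\norm{c-x_{F'}}\le\norm{G(c)}\le\kappa(R_j+1)$, and hence $\norm{x_{F'}}\le R_{j-1}$. The usual volume bound also gives $\log|Y|\le d\log(12\kappa^2R_j/\delta_j)\le\zeta pH$.

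\emph{Every cut penalizes at least a fraction $p$ of the weight.} Let $v=P_Fg-P_{F'}g$. Since $\norm{P_{F'}g}\le\delta_{j-1}<\norm{P_Fg}$, the vector $v$ is nonzero. It is parallel to $F$ and orthogonal to $F'$, and $x\in F'$. So the halfspace $\{y\in F:\ip v{y-x}\ge0\}$ contains $F'$ and carries at least a fraction $p$ of the weight. Each of its points satisfies $\ip g{y-x}\ge\ip{P_{F'}g}{y-x}\ge-\delta_{j-1}\norm{y-x}$.

\emph{A true cut does not penalize the net point $y^\circ$ nearest to $x_F$.} Let $r=\norm{x-x_F}$. We have $\delta_j<\norm{P_Fg}\le\kappa r$, so $\delta_{j-1}<r/4$ and $\norm{y^\circ-x_F}<r/(4\kappa)$. Strong monotonicity gives $\ip g{x_F-x}\le-r^2$. Therefore
\[
\ip g{y^\circ-x}\le-r^2+r^2/4<-r^2/2\le-\delta_{j-1}\norm{y^\circ-x}.
\]

Comparing the weight of $y^\circ$ with the total weight, we get $(1-\zeta)^b\le|Y|(1-\zeta p)^a$. The lemma follows by taking logarithms and using $-\log(1-\zeta)\le\zeta(1+\zeta)$.
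\end{proof}

The next step adds up the queries over all levels at once. Each lie belongs to one claim, and each claim is closed at only one level, so no lie is charged twice.

\begin{theorem}[Guarantee of the Deep Flat Algorithm]\label{thm:general}
The queries of Algorithm~\ref{alg:flat} satisfy $\norm{G(x_t)}\le\delta$ whenever
\[
t>\frac{1+3\zeta}{p}\,C_t+\Lambda^k .
\]
\end{theorem}

\begin{proof}
Suppose that $\norm{G(x_t)}>\delta$, and stop the algorithm just after the $t$-th answer is counted. One claim is open. Every other claim is a cut or has lead $0$.

A claim with lead $\ell$ and $u$ disagreeing answers accounts for $\ell+2u$ queries. Among them, $u$ are lies if the claim is true, and at least $\ell+u$ are lies if it is false. Let $U$ be the total number of disagreeing answers, and let $L$ be the total lead of the false claims. Then $U+L\le C_t$, and $t$ equals $2U$ plus the total lead of all claims.

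If the open claim is true, then its vector has norm greater than $\delta$. It has therefore not been repeated at level $k$, and its lead is at most $\Lambda^{k-1}$. A cut at level $j$ has lead $\Lambda^{j-1}$. Let $n_j$ be the number of calls started at level $j$. By Lemma~\ref{lem:cuts},
\[
t\le2U+\frac{1+\zeta}pL+\Lambda^{k-1}+\sum_{j=1}^kn_jH\Lambda^{j-1}.
\]
At most one call at level $j$ is unfinished. The finished ones returned distinct claims, each of which accounts for at least $\Lambda^j$ queries. So $n_j\le1+t/\Lambda^j$, and the sum is at most $kH\Lambda^{k-1}+kHt/\Lambda\le\zeta\Lambda^k+\zeta t$. Since $2\le1/p$ and $1/\Lambda\le\zeta$, we conclude that
\[
(1-\zeta)\,t\le\frac{1+\zeta}pC_t+2\zeta\Lambda^k .
\]
For $\zeta\le1/3$ this gives $t\le(1+3\zeta)C_t/p+\Lambda^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varphi(x)=f(x)/\eps+\norm x^2/2$. Apply Theorem~\ref{thm:general} to $G=\nabla\varphi$, with $\kappa=1+1/\eps$ and $\delta=1$, feeding the algorithm the answers $g_t/\eps+x_t$. The minimizer of $\varphi$ has norm at most $\norm{x^\star}\le1$. If $\norm{G(x)}\le1$, then strong convexity gives
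\[
f(x)/\eps\le\varphi(x)\le\varphi(x^\star)+1/2\le f(x^\star)/\eps+1,
\]
so $x$ is $\eps$-optimal.

For part (a), take $\zeta=\eta/12$ and $p=1/2-\zeta$, so that $(1+3\zeta)/p\le2+\eta$. Theorem~\ref{thm:flat}(b) allows $d_{j-1}=\lfloor(1-c_0\zeta^5)d_j\rfloor$, which gives $O_\eta(\log d)$ levels. For part (b), take $\zeta=1/3$ and $p=4\rho$. Theorem~\ref{thm:flat}(a) allows $d_{j-1}=\lfloor240\rho\log(1/\rho)\,d_j\rfloor$, which gives at most the stated number of levels.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\rho\in(0,1/2)$, $m=\lceil4/\rho\rceil+1$, $d\ge m$ and $k=\lfloor\log_md\rfloor$. If an integer $K\ge1$ satisfies
\[
28(k+1)(2d)^k\,K\log(dK)\le\log(1/\eps),
\]
then $N(d,\eps,\rho)>K^{k+1}$. In particular, for fixed $d$ and $\rho$,
\[
N(d,\eps,\rho)=\Omega\left(\Big(\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big)^{k+1}\right).
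\]
The bound also holds if every answer includes a function value.
\end{theorem}

We construct a random sequence of convex functions $f_1,f_2,\dots$. Query $t$ is answered according to $f_t$, and the true function is the last one. We must arrange that later changes rarely affect a given query. Throughout this section,
\[
n=m^k,\qquad \omega=(nK)^{-4(k+1)},\qquad T_j=K^{j+1},\qquad
\sigma_j=(3nK)^{j+1}\omega,\qquad b_j=7K(2n)^j .
\]
Since $n\ge m\ge10$, these parameters satisfy
\begin{equation}\label{eq:small}
\sigma_k\le\frac1{8n},\qquad(2k+1)\omega\le\frac\rho{12},\qquad
\omega\le\frac1{100n^2M^2}\quad\text{for all }1\le M\le2K^k .
\end{equation}

\subsection{Perturbations and Shields}

Let $I$ be a set of at most $n$ indices. For $z\in\R^I$, write $z^*=\max_iz_i$, and call $\gamma_i(z)=z^*-z_i$ the \emph{gap} of index $i$. The indices that are nearly tied for the maximum form the set $\Top_\delta(z)=\{i:\gamma_i(z)<\delta\}$. For a set $Q$ of vectors, $\Top_\delta(Q)$ is the union of these sets over $z\in Q$.

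We write $z\approx_\delta z'$ if $\max\{z_i,z^*-\delta\}=\max\{z'_i,(z')^*-\delta\}$ for all $i$. Equivalently, $z$ and $z'$ have the same set $\Top_\delta$ and are equal on it. Maxima of vectors are taken coordinatewise. We use the following facts freely.
\begin{itemize}
\item The relation $\approx_\delta$ is an equivalence relation, and it implies $\approx_{\delta'}$ for $\delta'\le\delta$.
\item If $z\approx_\delta z'$ and $w\approx_\delta w'$, then $\max(z,w)\approx_\delta\max(z',w')$.
\item If $w^*\le z^*-\delta$, then $\max(z,w)\approx_\delta z$.
\item $\Top_\delta(\max(z,w))\subseteq\Top_\delta(z)\cup\Top_\delta(w)$.
\end{itemize}

\begin{definition}[Perturbation]
A map $\Psi:\R^I\to\R^I$ is a \emph{perturbation} of height $\alpha$ and slope $\sigma\le1/2$ if each $\Psi_i$ is convex and coordinatewise nondecreasing, $\Psi(z+c\one)=\Psi(z)+c\one$ for all $c\in\R$, and
\[
z_i\le\Psi_i(z)\le z_i+\sigma\gamma_i(z)+\alpha\qquad\text{for all }z\text{ and }i.
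\]
\end{definition}

A maximum of perturbations of a given height and slope is another one. Under composition, heights and slopes add. Every perturbation is $1$-Lipschitz in the $\ell_\infty$ norm, and it roughly preserves large gaps:
\begin{equation}\label{eq:gap}
z^*\le\Psi(z)^*\le z^*+\alpha,\qquad\gamma_i(\Psi(z))\ge\gamma_i(z)/2-\alpha .
\end{equation}

A \emph{process} is a finite sequence of random perturbations $\Psi_1,\Psi_2,\dots$. It is generated by independent random choices, each assigned to a step, and $\Psi_t$ depends only on the choices of steps $1,\dots,t$. A \emph{$\delta$-probe} is a nonempty set $Q\subset\R^I$ of $\ell_\infty$-diameter at most $\delta$. It represents a small neighborhood of a query. A probe at step $t$ is \emph{kept} if
\[
\Psi_{t'}(z)\approx_\delta\Psi_t(z)\qquad\text{for all }z\in Q\text{ and }t'\ge t .
\]
Let $\nu=|\Top_\delta(\Psi_t(Q))|$. The \emph{$j$-risk} of the probe is $\nu/((m-1)m^j)$ if it is kept and $\nu\le m^j$, and is $1$ otherwise. Decreasing $\delta$ cannot increase the risk.

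\begin{definition}[Shield]
A \emph{level-$j$ shield} of height $\alpha$ is a process of $T_j$ perturbations of height $\alpha$ and slope $\sigma_j$ with the following property for $\delta=\omega^{b_j}\alpha$. For every step $t$, every outcome of the choices before step $t$, and every $\delta$-probe at step $t$, the expected $j$-risk is at most
\[
r_j=\frac1{m-1}+(2j+1)\omega .
\]
\end{definition}

Thus, for $K^{j+1}$ steps, a level-$j$ shield usually prevents ties among more than $m^j$ indices and rarely changes a past answer.

\begin{proposition}\label{prop:shield}
For $0\le j<k$, there are level-$j$ shields of every height on $\R^I$ whenever $m^j<|I|\le n$.
\end{proposition}

The proof is by induction on $j$ and occupies the next three subsections.

\subsection{Level Zero: Breaking All Ties}

Let $a_q=\omega^{4q}\alpha$ for $q\ge1$. At step $q\le K$, draw $\xi_{q,i}$ uniformly from $[0,a_q]$ for each $i\in I$, and set
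\[
B_q(z)_i=\max\Big\{z_i,\ (1-\omega)z_i+\omega\max_{l\ne i}z_l+\xi_{q,i}\Big\},
\qquad\Psi_q=B_q\circ\dots\circ B_1 .
\]
The map $B_q$ is a perturbation of height $a_q$ and slope $\omega$, so $\Psi_q$ has the required height and slope. Also, $\delta=\omega^{7K}\alpha\le\omega^3a_K$.

Fix a probe $Q$ at step $q$ and a point $z^\circ\in Q$, and let $y=\Psi_{q-1}(z^\circ)$. If $i\ne l$ and $y_i\le y_l$, then $B_q(y)_i$ is $\xi_{q,i}$ plus a constant, while $B_q(y)_l$ does not depend on $\xi_{q,i}$. These two values are therefore within $\omega^2a_q$ of each other with probability at most $2\omega^2$. With probability at least $1-\omega$, this happens for no pair. In that case all indices but one have gap at least $\omega^2a_q/2$ throughout $\Psi_q(Q)$.

By \eqref{eq:gap}, at all later steps these gaps remain at least $\omega^2a_q/4-2a_{q+1}\ge\omega^3a_q$. This quantity is at least $\delta$, and it is at least $a_{q'}/\omega$ for $q'>q$. So no later map $B_{q'}$ changes the top coordinate. The probe is kept with $\nu=1$, and its expected $0$-risk is at most $r_0$.

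\subsection{Gates: Breaking the Tie of One Set}

A gate runs $K$ shields one after another. When a shield ends, the gate lowers a random coordinate. This moves the past probes away from the tie, and the next shield then acts only in a smaller region that contains none of them. All $K$ shields have the same height, so a gate multiplies the number of steps by $K$ while only doubling the exponent of $\omega$.

\begin{lemma}[Gate]\label{lem:gate}
Let $1\le j\le k$, and assume Proposition~\ref{prop:shield} for level $j-1$. Let $m^j\le|S|\le n$, $\Delta>0$ and $\delta=\omega^{2b_{j-1}}\Delta$. There is a process $\Gamma_1,\dots,\Gamma_{T_j+1}$ on $\R^S$, of height $\Delta/4$ and slope $\sigma_j/n$, with the following properties.
\begin{enumerate}
\item[(i)] If some gap of $y$ is at least $\Delta/2$, then $\Gamma_t(y)\approx_\delta y$ for all $t$.
\item[(ii)] The choices before a step $t\le T_j$ classify each $\delta$-probe $Q$ at that step as \emph{frozen} or \emph{live}. A frozen probe is always kept, and $\Top_\delta(\Gamma_t(Q))\ne S$. A live probe has conditional expected $j$-risk at most $r_j$.
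\item[(iii)] Fix the choices before step $T_j+1$ and a point $y$. With probability at least $1-2\omega$, some gap of $\Gamma_{T_j+1}(y)$ is at least $\delta$.
\end{enumerate}
We call this process a level-$j$ \emph{gate} of scale $\Delta$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $P=K^j$ and $M=P+1$. There are $K$ phases of $P$ steps each. For phase $q$, put $\Delta_q=\omega^{4q}\Delta$ and $\beta_q=\omega^2\Delta_q$. The phase uses a fresh level-$(j-1)$ shield $V^1,\dots,V^P$ of height $\beta_K$. Its tolerance $\delta'=\omega^{b_{j-1}}\beta_K$ satisfies $\delta\le\omega\delta'$. The phase also draws $\iota\in S$ and $\theta\in[0,\beta_q]$ uniformly. These two choices are assigned to step $qP$ if $q<K$, and to step $T_j+1$ if $q=K$.

Let $V^0$ be the identity and let $V^M=V^P-\theta e_\iota$. Write $\bar y$ for the mean of the coordinates of $y$. For $a=1,\dots,M$, define
\[
L_q^a(y)=\max_{0\le\ell\le M}\Big\{(1-\ell\omega)\,V^{\min(\ell,a)}(y)+(\ell\omega\bar y+c_\ell)\one\Big\},
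\qquad c_\ell=\omega\Delta_q\sum_{i=1}^\ell(M+1-i).
\]
Piece $\ell$ of this maximum follows the shield until step $\ell$ of the phase and never changes afterwards. At step $t=(q-1)P+a$, where $1\le a\le P$, set
\[
\Gamma_t=L_q^a\circ L_{q-1}^M\circ\dots\circ L_1^M,
\qquad\text{and finally}\qquad
\Gamma_{T_j+1}=L_K^M\circ\dots\circ L_1^M .
\]
Each $L_q^a$ is a perturbation of height $c_M+\beta_K\le\Delta_q/16$ and slope $\sigma_{j-1}+M\omega\le3\sigma_{j-1}$. This gives the stated height and slope.

\emph{Step 1: which pieces matter.} Let $D(y)=y^*-\bar y$ be the average gap, and let $h_\ell(y)=c_\ell-\ell\omega D(y)$. The largest coordinate of piece $\ell$ is within $\beta_q$ of $y^*+h_\ell(y)$. Given a $\delta$-probe $Q'$, call $\ell$ \emph{relevant} if $h_\ell(y)>\max_{\ell'}h_{\ell'}(y)-\omega\Delta_q/4$ for some $y\in Q'$. This does not depend on $a$ or on the choices of phase $q$. Since $\omega\Delta_q/4\ge3\beta_q$, on $Q'$ the map $L_q^a$ agrees with the maximum of its relevant pieces in the sense of $\approx_{\beta_q}$.

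We have $h_\ell-h_{\ell-1}=\omega((M+1-\ell)\Delta_q-D)$. So if $y$ witnesses that $\ell$ is relevant, then
\begin{equation}\label{eq:relevant}
D(y)<(M-\ell+\tfrac54)\Delta_q\ \text{ if }\ell\ge1,
\qquad
D(y)>(M-\ell-\tfrac14)\Delta_q\ \text{ if }\ell<M .
\end{equation}
On $Q'$ the function $D$ varies by at most $2\delta<\Delta_q/2$. Hence there is either one relevant index or two consecutive ones.

\emph{Step 2: points far from the tie are unaffected.} If $D(y)\ge(M+1)\Delta_q$, then only $\ell=0$ is relevant for $\{y\}$, so $L_q^a(y)\approx_\delta y$. Now suppose that $D(y)\ge4M\Delta_q$. A composition of one map from each of the phases $q,q+1,\dots,q'$ has height at most $\Delta_q/8$. By \eqref{eq:gap}, it leaves the average gap at least $(M+1)\Delta_q$. By induction, each of these compositions sends $y$ to a point $y'\approx_\delta y$. This proves (i), because a gap of $\Delta/2$ gives $D(y)\ge\Delta/(2n)\ge4M\Delta_1$.

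\emph{Step 3: the end of a phase breaks the tie.} Fix a $\delta$-probe $Q'$ and all choices of phase $q$ other than $\theta$. We claim that with probability at least $1-2\omega$,
\begin{equation}\label{eq:separated}
\text{some index has gap at least }\omega^3\Delta_q/4\text{ throughout }L_q^M(Q').
\end{equation}
Suppose first that some $\ell<M$ is relevant. By \eqref{eq:relevant}, some index has gap at least $\Delta_q/2$ throughout $Q'$. By \eqref{eq:gap}, it has gap at least $\Delta_q/8$ throughout $L_q^a(Q')$, for every $a$. In this case \eqref{eq:separated} always holds.

Otherwise only piece $M$ is relevant. Fix $y^\circ\in Q'$ and an index $i\ne\iota$. With probability at least $1-2\omega$, coordinates $\iota$ and $i$ of $V^P(y^\circ)-\theta e_\iota$ differ by at least $\omega\beta_q$. Then $L_q^M(y^\circ)$ has a gap of at least $\omega\beta_q/2$. This gap changes by at most $2\delta\le\omega\beta_q/4$ over $Q'$, which proves the claim.

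Property (iii) follows by taking $q=K$. Moreover, \eqref{eq:separated} gives an average gap of at least $\omega^3\Delta_q/(4n)\ge4M\omega^4\Delta_q$. So when it holds, Step 2 shows that the later phases do not affect the probe.

\emph{Step 4: proof of (ii).} Let $t=(q-1)P+a$, and let $Q'$ be the image of $Q$ under the completed phases. Call $Q$ live if all indices relevant for $Q'$ are at least $a$, and frozen otherwise.

If $Q$ is frozen, then by Step 1 all relevant indices are at most $a$. Their pieces never change again. The first case of Step 3 applies, so $Q$ is kept and some index lies outside $\Top_\delta(\Gamma_t(Q))$.

Suppose that $Q$ is live, and condition on the whole shield of phase $q$. Let $r$ be the $(j-1)$-risk of $Q'$ at step $a$ of that shield. It suffices to bound the conditional expected $j$-risk of $Q$ by $r+2\omega$. This is trivial if $r=1$. Otherwise the shield keeps $Q'$, and the set $A=\Top_{\delta'}(V^a(Q'))$ has size $\nu\le m^{j-1}$.

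If $\iota\notin A$, then $V^{a'}(y)\approx_{\delta'}V^a(y)$ for all $y\in Q'$ and $a\le a'\le M$. From now on, each relevant piece is one of these vectors, multiplied by a fixed number in $[1/2,1]$ and shifted by a fixed multiple of $\one$. Hence $L_q^{a'}(y)\approx_\delta L_q^a(y)$ for all such $y$ and $a'$, and $\Top_\delta(L_q^a(Q'))\subseteq A$. If \eqref{eq:separated} also holds, then $Q$ is kept. The conditional expected $j$-risk is therefore at most
\[
\frac{\nu}{|S|}+2\omega+\frac{\nu}{(m-1)m^j}
\ \le\ \frac{\nu}{(m-1)m^{j-1}}+2\omega\ =\ r+2\omega .\qedhere
\]
\end{proof}

\subsection{From Gates to Shields}

We now build a level-$j$ shield of height $\alpha$ on $\R^I$, for $1\le j<k$. It has one \emph{layer} for each size $s=|I|,|I|-1,\dots,m^j+1$, applied in this order. Layer $s$ breaks the ties among $s$ indices. Set $\Delta^{(|I|)}=\alpha$ and $\Delta^{(s-1)}=\omega^{2b_{j-1}}\Delta^{(s)}$.

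For every $S\subseteq I$ of size $s$, take an independent level-$j$ gate $\Gamma^S$ of scale $\Delta^{(s)}$. Extend it to $\R^I$ by the identity on the other coordinates. For $t\le T_j$, define
\[
W_t^{(s)}=\max_{|S|=s}\Gamma_t^S,\qquad
\Psi_t=W_t^{(m^j+1)}\circ\dots\circ W_t^{(|I|)} .
\]
There are at most $n$ layers. So $\Psi_t$ has height $\alpha$ and slope $\sigma_j$, and $\Delta^{(m^j)}\ge\omega^{b_j}\alpha$.

\emph{A layer depends only on the nearly tied indices.} Fix $s$, and abbreviate $\Delta=\Delta^{(s)}$ and $\delta=\Delta^{(s-1)}$. We claim that
\begin{equation}\label{eq:idle}
S\not\subseteq\Top_\Delta(z)\quad\Longrightarrow\quad\Gamma_t^S(z)\approx_\delta z\ \text{ for all }t .
\end{equation}
If all coordinates of $z$ in $S$ are at most $z^*-\Delta/2$, this holds because the gate has height $\Delta/4$. Otherwise the restriction of $z$ to $S$ has a gap of at least $\Delta/2$, and Lemma~\ref{lem:gate}(i) applies. Each remaining gate reads and changes only coordinates in $\Top_\Delta(z)$. Therefore
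\begin{equation}\label{eq:local}
z\approx_\Delta z'\quad\Longrightarrow\quad W_t^{(s)}(z)\approx_\delta W_t^{(s)}(z') .
\end{equation}

Consider a probe $Q$ at step $t$, and let $Q_s$ be its image at the entrance of layer $s$ at that step. Suppose that every layer $s$ keeps $Q_s$ with tolerance $\Delta^{(s-1)}$. Then \eqref{eq:local} and induction over the layers show that $\Psi$ keeps $Q$.

\emph{Only the first live gate contributes to the risk.} Fix the choices before step $t$, and reveal those of step $t$ one layer at a time. Suppose that $S=\Top_{\Delta^{(s)}}(Q_s)$ has at most $s$ elements, as is true for the first layer. By \eqref{eq:idle}, there are three cases.
\begin{enumerate}
\item We have $|S|<s$. The layer acts as the identity up to $\approx_{\Delta^{(s-1)}}$ at all steps.
\item We have $|S|=s$, and the restriction of $Q_s$ to $S$ is frozen for $\Gamma^S$.
\item We have $|S|=s$, and this restriction is live for $\Gamma^S$.
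\end{enumerate}
In cases 2 and 3 the layer acts as $\Gamma^S$ up to $\approx_{\Delta^{(s-1)}}$, and the indices outside $S$ remain outside $\Top_{\Delta^{(s-1)}}$. In cases 1 and 2, therefore, the layer always keeps $Q_s$ and passes on at most $s-1$ nearly tied indices. We then continue to the next layer.

If case 3 never occurs, then $Q$ is kept with $\nu\le m^j$, and its risk is at most $1/(m-1)$. Otherwise, stop at the first layer in case 3, before revealing its choices. If its gate keeps the probe with at most $m^j$ nearly tied indices, then all later layers are in case 1. So the $j$-risk of $Q$ is at most the $j$-risk at that gate. By Lemma~\ref{lem:gate}(ii), this has expectation at most $r_j$. Proposition~\ref{prop:shield} follows.\qed

\subsection{The Hard Functions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Gamma_1,\dots,\Gamma_{T_k+1}$ be a level-$k$ gate on $\R^n$ of scale $\omega$. Its tolerance is $\delta=\omega^{2b_{k-1}+1}$. Put $\lambda=\delta/8$ and $\kappa=1+1/\lambda$. Let $\Gamma_t$ act on the first $n$ coordinates of $x\in\R^d$, and define
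\[
\psi_t(x)=\Gamma_t(x)^*,\qquad
f_t(x)=\frac1\kappa\left(\min_y\Big\{\psi_t(y)+\frac{\norm{y-x}^2}{2\lambda}\Big\}+\frac{\norm x^2}2\right).
\]
The function $\psi_t$ is convex and $1$-Lipschitz. By standard properties of the Moreau envelope, the minimizing $y$ is within $\lambda$ of $x$, the function $f_t$ is convex with a $1$-Lipschitz gradient, and
\[
\kappa\nabla f_t(x)=\pi+x\qquad\text{for some }\pi\in\partial\psi_t(y).
\]
In particular, the minimizer of $f_t$ lies in $\B(0,1)$. The true function is $f=f_{T_k+1}$. Consider an algorithm that makes $T\le T_k$ queries, and answer query $t$ according to $f_t$.

\emph{There are few lies.} The query $x_t$ depends only on the algorithm's coins and on the choices before step $t$. Use as a probe the $\ell_\infty$-ball of radius $2\lambda$ around its first $n$ coordinates. If the probe is kept, then $\psi_t=\psi_{T_k+1}$ on $\B(x_t,2\lambda)$. Hence $f_t=f$ on $\B(x_t,\lambda)$, and both the value and the gradient are true. By Lemma~\ref{lem:gate}(ii) and \eqref{eq:small}, each answer is a lie with probability at most $r_k\le\rho/3$. By Markov's inequality, there are more than $\rho T$ lies with probability at most $1/3$.

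\emph{The output is not $\eps$-optimal.} Let $x$ be the output and write $\Gamma=\Gamma_{T_k+1}$. By Lemma~\ref{lem:gate}(iii), with probability at least $1-2\omega$ some index $i$ has gap at least $8\lambda$ in $\Gamma(x)$. Let $y$ and $\pi$ be as above for the function $f$ and the point $x$. Then $i$ does not attain the maximum of $\Gamma(y)$.

Every subgradient of the $l$-th coordinate of $\Gamma$ is a probability vector, because $\Gamma$ is nondecreasing and commutes with shifts. Its $l$-th entry is at least $1-\sigma_k$, as one sees by letting $z_l\to-\infty$ in $\Gamma(z)_l\le(1-\sigma_k)z_l+\sigma_kz^*+\omega/4$. The vector $\pi$ is a convex combination of such subgradients, taken over the indices that attain the maximum of $\Gamma(y)$. So every other index has $\pi$-weight at most $\sigma_k$. In particular, $\pi_i\le\sigma_k$.

Choose $l$ with $\pi_l\ge1/n$. It attains the maximum of $\Gamma(y)$, so \eqref{eq:gap} gives $y_l\ge y_i-\omega/2$, and hence $x_l\ge x_i-\omega$. Consequently
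\[
(\pi_l+x_l)-(\pi_i+x_i)\ge\frac1n-\sigma_k-\omega\ge\frac3{4n},
\qquad\text{so}\qquad\norm{\nabla f(x)}\ge\frac1{2n\kappa}.
\]
Using smoothness, $\kappa\le9/\delta$ and $b_k=2nb_{k-1}$, we obtain
\[
f(x)-\min f\ge\frac{\norm{\nabla f(x)}^2}2\ge\frac1{8n^2\kappa^2}>\omega^{b_k}.
\]
Finally, $b_k\log(1/\omega)=28(k+1)(2n)^kK\log(nK)\le\log(1/\eps)$, so $\omega^{b_k}\ge\eps$.

To respect its budget, the adversary draws the whole sequence in advance and switches to true answers when one more lie would exceed $\rho T$. The algorithm then succeeds with probability at most $1/3+2\omega<2/3$. By averaging, the same is true for some fixed outcome of the adversary's choices.
\end{proof}

\subsection{Implication: The Optimal Exponent}

\begin{corollary}\label{cor:exponent}
Let $d$ be sufficiently large and fixed, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] For each constant $\rho\in(0,1/2)$, we have $N(d,\eps,\rho)=\log(1/\eps)^{\Theta_\rho(\log d)}$.
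\item[(b)] If $\rho=\Theta(d^{-a})$, where $0<a<1$ and $1/a$ is not an integer, then $N(d,\eps,\rho)=\log(1/\eps)^{\lceil1/a\rceil+o(1)}$.
\end{enumerate}
Moreover, a guarantee of $A\cdot C+\poly(d,\log(1/\eps))$ queries is possible with $A=O(d^a)$ for every fixed $a>0$, and is impossible with $A=d^{o(1)}$.
\end{corollary}

\begin{proof}
For (a), combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper}(a), choosing $\eta$ so that $(2+\eta)\rho<1$. For $5/d\le\rho\le10^{-4}$, Theorems~\ref{thm:lower} and~\ref{thm:upper}(b) place the exponent of $\log(1/\eps)$ between
\[
\left\lfloor\frac{\log d}{\log(5/\rho)}\right\rfloor+1
\qquad\text{and}\qquad
\left\lfloor\frac{\log d}{\log\frac1{240\rho\log(1/\rho)}}\right\rfloor+1 .
\]
In (b), both fractions tend to $1/a$ as $d$ grows.

The polynomial guarantee with $A=O(d^a)$ is Theorem~\ref{thm:upper}(b) with $\rho=10^{-4}d^{-a}$. Conversely, a guarantee of $A\cdot C+B$ queries with $A\ge2$ gives $N(d,\eps,1/(2A))\le2B+1$. If $A=d^{o(1)}$, Theorem~\ref{thm:lower} then forces the exponent of $\log(1/\eps)$ in $B$ to grow without bound with $d$.
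\end{proof}

\section{Discussion}

For smooth convex functions, a lie costs no more queries in $d$ dimensions than it does on the line. The dimension appears instead in the additive term, whose exponent is logarithmic in $d$. This separates convex optimization from contextual search, where the additive term is $O(d\log(1/\eps))$.

Several questions remain open. Our algorithm takes time exponential in $d$, and we do not know whether its guarantee can be achieved in quasi-polynomial time. The lower bound determines the exponent of $\log(1/\eps)$, but it applies only when $\eps$ is very small compared with $d$, so the best trade-off at moderate accuracy is unknown. Finally, removing the logarithm from Theorem~\ref{thm:flat}(a) would prove the centerflat conjecture up to a constant factor. It would also locate each jump of the optimal exponent to within a constant factor in $\rho$.

\section*{Appendix}

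\begin{proof}[The limiting argument for Theorem~\ref{thm:flat}]
A finitely supported probability measure $\mu$ is a weak limit of uniform measures $\mu_1,\mu_2,\dots$, each on at least $D+1$ points in general position, all inside one closed ball. Let $F_i$ be a flat of depth at least $p>0$ for $\mu_i$ that obeys the dimension bound. Every $F_i$ meets the ball. So, after passing to a subsequence, the $F_i$ have the same dimension and converge to a flat $F$.

Let $H$ be a closed halfspace containing $F$. There are closed halfspaces $H_i\supseteq F_i$ that converge to $H$. For $\tau>0$ and large $i$, the closed $\tau$-neighborhood $H^\tau$ of $H$ contains the part of $H_i$ inside the ball. Hence $\mu(H^\tau)\ge\limsup_i\mu_i(H^\tau)\ge p$. Letting $\tau\to0$ gives $\mu(H)\ge p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonsmooth}]
Draw $\iota\in\{1,\dots,d\}$ uniformly, and let $f_\iota(x)=\max_{i\ne\iota}x_i+\norm x^2/2$. The minimizer of $f_\iota$ is $-(\one-e_\iota)/(d-1)$, and these points are at mutual distance $\sqrt2/(d-1)$. By strong convexity, an $\eps$-optimal point is within $\sqrt{2\eps}$ of the minimizer. So no point is $\eps$-optimal for two of the functions.

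Answer a query $x$ with $e_i+x$, where $i$ is the first index that maximizes $x_i$. These answers do not depend on $\iota$, so the output is correct with probability at most $1/d$. An answer can be a lie only if $i=\iota$. The expected number of lies is therefore at most $T/d\le\rho T/3$. As in the proof of Theorem~\ref{thm:lower}, the adversary switches to true answers when its budget runs out. The algorithm succeeds with probability at most $1/3+1/d<2/3$.
\end{proof}

\end{document}
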